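# OPTIMISTIC VOTING IN MULTI-AGENT BANDITS: MARKET PRICES AND OPTIMAL DISTORTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a multi-armed bandit in which one common arm is elected in every round by players whose reward distributions differ. The players do not communicate. Each votes sincerely, not strategically, by the upper confidence bound (UCB) index of her own rewards. We show that the exploration bonus then acts as a price system, so the outcome can differ sharply from what informed voters would elect. Under any positional scoring rule, in a large electorate drawn from a density with unique market-clearing prices, the bonuses approach those prices. For plurality voting they are the dual variables of an optimal transport problem. Our main welfare result concerns ballots that name one best and one worst arm. For any number of players and generic mean rewards, `UCB1` voters almost surely play an arm only logarithmically often if its welfare loss exceeds their average disagreement. With metric preferences this gives a factor-3 approximation of the optimal social cost. No scoring rule achieves a constant factor with informed voters, and no deterministic monotone rule improves on 3 with optimistic ones, already for two arms. If the players add small random offsets and enlarge their bonus polynomially, the guarantee holds in finite time on every instance, with high probability and up to an arbitrarily small additive error.

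***Index Terms*—** Multi-armed bandits, multi-agent learning, voting, metric distortion, optimal transport.

## 1. INTRODUCTION

In the stochastic multi-armed bandit problem, a learner repeatedly picks an arm and sees the reward of that arm alone [1]. The standard way to balance exploration and exploitation is optimism. The `UCB1` algorithm [2] adds to each empirical mean a bonus that shrinks as the arm is sampled, and plays the arm with the largest sum.

Shahrampour, Rakhlin and Jadbabaie [3] introduced a collective version of this problem. Several users must settle on one brand of a product, they value the brands differently, and a vote decides which brand everybody tries next. In their algorithm, `d-UER`, each user estimates the network-wide average reward by gossip and votes for the arm that looks best for the group. The vote is therefore held among players who have been brought into agreement.

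Groups usually vote because their members disagree. We ask what happens in the same model when each player runs UCB on her own rewards and votes for herself. Which arm does the group end up playing, and how much welfare is lost?

One might expect the players to learn their preferences and then elect the winner of the ordinary one-shot election. This is false in general. Since the action is common, all players attach the same bonus to a given arm. The bonus of a losing arm grows until that arm wins again, and the bonus of a winning arm falls. The bonuses thus behave like subsidies in a market that clears when all arms are tied. The arm played most often is one that needs no subsidy, that is, one with the highest price. Prices depend on the intensity of preferences, although every ballot is ordinal.

We make this precise and draw three conclusions.

- **Prices govern play.** On generic instances, the number of pulls of an arm obeys the usual UCB bound, with the reward gap replaced by a price gap (Theorem 2). This is exact for best–worst voting, and for plurality and veto voting when the number of arms divides the number of players. For other scoring rules it holds with a tolerance that vanishes as the electorate grows.
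- **Optimism makes a simple rule optimal.** Under best–worst voting on generic instances, the long-run loss per round is at most the average disagreement among the players (Theorem 3). For metric preferences, the long-run cost is at most three times the optimum. With informed voters, the same rule can lose a factor linear in the number of arms.
- **Symmetric disagreement costs nothing in the long run.** In a large electorate with centrally symmetric tastes and a unique best arm, Borda and best–worst voting have almost surely logarithmic regret against that arm (Corollary 7).

Sincere voting is a behavioral assumption throughout. We do not claim that it is an equilibrium.

**Related Work:** Heterogeneous bandits have been studied with gossip [3, 4] and with a planner who optimizes a fair objective [5]. In those works the learners pursue a common goal. Barnea, Schlisselberg and Mansour [6] consider strategic agents who pull their own arms. Strulovici [7] analyzes Bayesian voters choosing between a safe and a risky action. The closest work in spirit is that of Airiau, Grandi and Perotto [8], who found in simulations that reinforcement-learning voters can improve the outcome of iterated plurality elections. We know of no earlier characterization of what UCB voters elect.

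The worst-case ratio between the cost of the elected arm and the optimal cost is called the metric distortion. With informed voters, every positional scoring rule has distortion $\Omega(\sqrt{\log K})$ for $K$ alternatives, and every deterministic rule has distortion at least 3 [9]. Gkatzelis, Halpern and Shah [10] attained 3, and Kizilkaya and Kempe [11] did so with a simpler procedure that cancels first choices against sequential vetoes. Neither is a scoring rule. Lotteries can do better than 3 [12]. Our contribution on this front is that a fixed scoring rule reaches the constant of [10, 11] when the voters are optimistic learners.

The price vectors that arise are known objects. For best–worst voting they are the tropical Fermat–Weber points of Lin and Yoshida [13]. For plurality they are, up to sign conventions, the tropical medians of Comăneci and Joswig [14], who also identified the dual transportation problem. Our barrier argument adapts the idea that an ascending auction does not overshoot the least equilibrium prices [15]. Theorem 3 also uses the isolation argument of [16].

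**Notation**

| Symbol | Meaning |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $\mathbb 1$, $e_k$ | The all-ones vector and the $k$-th unit vector |
| $v(k)$, $v_{[r]}$ | The $k$-th entry and the $r$-th largest entry of $v$ |
| $\operatorname{osc}(v)$ | $\max_k v(k)-\min_k v(k)$ |
| $u\ge v$ | Entrywise inequality |
| $C$ | An absolute constant, possibly different at each occurrence |

## 2. PROBLEM FORMULATION

There are $N$ players and $K\ge2$ arms. In round $t$ one arm $I_t$ is played, and each player observes $I_t$ and her own reward. The reward of player $i$ from arm $k$ lies in $[0,1]$ and has mean $\mu_i(k)$. Successive pulls of an arm give i.i.d. reward vectors. We do not need independence across players.

As in [3], the global reward is $\mu=\frac1N\sum_i\mu_i$. Let $n_t(k)$ count the pulls of arm $k$ in the first $t$ rounds, and put
$$\Delta_k:=\max_l\mu(l)-\mu(k),\qquad \mathbf R_T:=\sum_{k=1}^K\Delta_k\,n_T(k).$$
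The expectation of $\mathbf R_T$ is the network regret of [3].

Self-interested players cannot be expected to make $\mathbf R_T$ sublinear on every instance. We compare the loss per round with the *disagreement*
$$D:=\min_{z\in\mathbb R^K}\frac1N\sum_{i=1}^N\operatorname{osc}(\mu_i-z),$$
which vanishes exactly when all the $\mu_i$ agree up to additive constants.

An instance is *metric* if players and arms are points of a metric space of diameter at most one and $\mu_i(k)=1-d(i,k)$. We then write $\mathrm{cost}(k)=\frac1N\sum_i d(i,k)$ and $\mathrm{OPT}=\min_k\mathrm{cost}(k)$, so that $\Delta_k=\mathrm{cost}(k)-\mathrm{OPT}$.

**Voting Rule:** A positional scoring rule is a nonzero vector $s$ with $1\ge s_1\ge\dots\ge s_K\ge-1$ and $\sum_r s_r=0$. A *ballot* $y\in\mathbb R^K$ is a permutation of $s$. The winner is an arm with the largest total number of points. The totals sum to zero, so the winner's total is nonnegative, and it is zero only when all arms are tied. Three rules will be used often:

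- *plurality*, with ballots $e_j-\mathbb 1/K$, which is the rule of [3];
- *veto*, with ballots $\mathbb 1/K-e_l$;
- *best–worst*, with ballots $e_j-e_l$ for $j\ne l$.

A ballot $y$ is *sincere* for $v\in\mathbb R^K$ if $y(j)>y(l)$ implies $v(j)\ge v(l)$. By the rearrangement inequality, the sincere ballots are those that attain
$$h(v):=\max_y\langle y,v\rangle=\sum_{r=1}^{K-1}P_r\,\big(v_{[r]}-v_{[r+1]}\big),\qquad P_r:=s_1+\dots+s_r .$$
Let $P_-$ and $P_+$ be the smallest and largest of $P_1,\dots,P_{K-1}$. These numbers are positive, and
$$P_-\operatorname{osc}(v)\le h(v)\le P_+\operatorname{osc}(v).\tag{1}$$
Put $\rho:=P_+/P_-$ and $B:=1+\rho$. Since $P_r\le\min\{rP_1,(K-r)P_{K-1}\}$ and $P_-=\min\{P_1,P_{K-1}\}$, we have $2\le B\le K$. For best–worst voting, $h=\operatorname{osc}$ and $P_-=\rho=1$.

## 3. OPTIMISTIC VOTING

The dynamics are given in Algorithm 1. With $L_t=2\log t$, every player uses the `UCB1` index. With plurality and $L_t=\frac2N\log t$, we obtain `d-UER` on a network without edges and with its network parameter set to zero, up to a shift of the time index.

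> **Algorithm 1** Optimistic Voting
>
> **Input:** A scoring rule $s$ and a positive nondecreasing sequence $(L_t)_{t\ge K}$.
>
> **Initialization:** Play each arm once in rounds $1,\dots,K$.
>
> **for** $t=K,K+1,\dots$ **do**
> 1. Set $b_t(k)=\sqrt{L_t/n_t(k)}$ for every arm $k$.
> 2. Player $i$ computes her own empirical means $m_{i,t}\in[0,1]^K$ and casts a ballot that is sincere for $m_{i,t}+b_t$.
> 3. A winner $I_{t+1}$ is played, and each player observes her own reward.
>
> **end for**
>
> All ties are broken arbitrarily.

The outcome is governed by the convex function
$$\Psi(b):=\frac1N\sum_{i=1}^Nh(\mu_i+b),$$
which is invariant under adding constants to $b$. We call its minimizers *clearing vectors*, and we read $-b(k)$ as the price of arm $k$. For $\alpha\ge0$, define the *price gap*
$$\Gamma_k(\alpha):=\min\Big\{b(k)-\min_lb(l)\ :\ \Psi(b)\le\min\Psi+\alpha\Big\},\qquad\Gamma_k:=\Gamma_k(0).$$
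Thus $\Gamma_k=0$ exactly when arm $k$ has the highest price at some clearing vector.

**Lemma 1.** *For every scoring rule and every instance:*

*(i) A vector $b$ is clearing if and only if the players can randomize among their sincere ballots for $\mu_i+b$ so that all expected totals are zero.*

*(ii) If $\Psi(b)\le\Psi(0)$, then $\operatorname{osc}(b)\le B$.*

*(iii) For every arm, $\Delta_k\le\Gamma_k(\alpha)+\rho D+\alpha/P_-$.*

*(iv) On a metric instance, $D\le2\,\mathrm{OPT}$.*

*Proof.* See Appendix A. □

Our sharpest statement applies to the following *exact cases*: best–worst voting with any $N$, and plurality or veto voting with $K$ dividing $N$. In these cases let $\mathcal Y$ be the set of ballots, enlarged for best–worst voting by the blank ballot $0$. A profile $y\in\mathcal Y^N$ is *balanced* if $\sum_iy_i=0$, and its value is $V(y)=\sum_i\langle y_i,\mu_i\rangle$.

The *margin* $g$ is the difference in value between the best and the second-best balanced profile, capped at one. If there is only one balanced profile, we set $g=1$. Blank ballots serve only in the analysis and are never cast.

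**Theorem 2.** *Consider Algorithm 1, with the convention $1/0=\infty$.*

*(a) Take any scoring rule and let $L_t\to\infty$. Suppose that, for each pair $j\ne l$, the $N$ numbers $\mu_i(j)-\mu_i(l)$ are distinct. Then almost surely, for every $k$,*
$$\limsup_{t\to\infty}\frac{n_t(k)}{L_t}\le\frac1{\Gamma_k(K^4/N)^2}.$$

*(b) In the exact cases, if $g>0$ and $L_t\to\infty$, then almost surely, for every $k$,*
$$\limsup_{t\to\infty}\frac{n_t(k)}{L_t}\le\frac1{\Gamma_k^2}.$$

*(c) In the exact cases, let $g>0$ and $\varepsilon,p\in(0,1)$. Suppose that $L_K\ge CB^5\big(\frac N{\varepsilon g}\big)^2\log\frac{2NK}p$. Then, with probability at least $1-p$,*
$$n_t(k)\le \frac{L_t}{(\Gamma_k-\varepsilon)^2}\qquad\text{for all }t\ge K\text{ and all }k\text{ with }\Gamma_k>\varepsilon .$$

*Proof.* See Appendix D. □

The distinctness hypothesis in (a) and the hypothesis $g>0$ fail only on finitely many hyperplanes in the space of mean rewards. This is what we mean by a generic instance. The almost-sure bounds take effect after a random, instance-dependent time, and they do not by themselves bound expectations.

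We now turn to welfare. Part (b) of the next theorem needs no genericity.

**Theorem 3.** *Consider Algorithm 1 with best–worst voting and any number of players.*

*(a) If $g>0$ and $L_t\to\infty$, then almost surely every arm with $\Delta_k>D$ satisfies*
$$\limsup_{t\to\infty}\frac{n_t(k)}{L_t}\le\frac1{(\Delta_k-D)^2}.$$
*If also $L_t=o(t)$, then $\limsup_T\mathbf R_T/T\le D$ almost surely.*

*(b) Take any instance and $\varepsilon,p\in(0,1)$, and put $\tau=\varepsilon/8$. Each player draws independent uniform offsets $\zeta_i(k)\in[0,1]$ once, and records a reward $X$ from arm $k$ as $(1-\tau)X+\tau\zeta_i(k)$. Suppose that $L_K\ge\big(\frac K{\varepsilon p}\big)^C\log(2N)$. Then, with probability at least $1-p$, simultaneously for all $T\ge K$,*
$$\mathbf R_T\le(D+\varepsilon)\,T+\sqrt{KL_TT}.$$

*On a metric instance, the long-run average cost in (a) is therefore at most $3\,\mathrm{OPT}$, and (b) gives*
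$$\sum_{t=1}^T\mathrm{cost}(I_t)\le(3\,\mathrm{OPT}+\varepsilon)\,T+\sqrt{KL_TT}.$$

*Proof.* See Appendix D. □

The term linear in $T$ carries no factor depending on $K$ or $N$, and the learning term has the usual UCB form. In (b), the sequence $L_t$ may be constant. The polynomial produced by our proof has large degree, and we have not optimized it.

## 4. CONSEQUENCES

### 4.1. The Impact of the Voting Rule

We first compare optimistic and informed voters under best–worst voting. Let $N=K\ge9$. Place $K-2$ arms and $K-2$ players in a tiny cluster, with each player closest to a different arm. Place one more arm $a$ and two players together at distance $1/2$ from the cluster. Place the last arm at distance $1$ from everybody.

Informed voters all name the last arm as their worst, so $a$ wins every round with two points. As the cluster shrinks, its cost tends to $(K-2)/2$ times the optimum. After a small generic perturbation this is still true, but Theorem 3 shows that `UCB1` voters play $a$ only $O(\log t)$ times. Intuitively, the bonus of the last arm rises until the negative votes move to $a$.

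The constants in Theorem 3 cannot be lowered uniformly in $K$ by choosing another deterministic rule. Call a two-arm rule *monotone* if switching a vote to the winner leaves it the winner.

**Proposition 4.** *Let $K=2$, let $N$ be even, and let the winner in Algorithm 1 be any deterministic monotone function of the current votes. For each $\xi\in(0,1/2)$ there is a metric instance with an arm $k$ such that*
$$\mathrm{cost}(k)=\frac{3-2\xi}{1+2\xi}\,\mathrm{OPT},\qquad\Delta_k=D-2\xi,$$
*and this arm is played in all but $1+L_t/(4\xi^2)$ of the first $t$ rounds.*

*Proof.* See Appendix E. □

Under plurality,
$$\Psi(b)=\frac1N\sum_i\max_k\big(\mu_i(k)+b(k)\big)-\frac1K\sum_kb(k)-\text{constant}.$$
This is the Kantorovich dual of the problem of dividing the players equally among the arms so as to maximize their total reward. Theorem 2 says that optimistic plurality voters favor the most expensive arms of this market.

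Under veto voting, optimism protects minorities. An arm $k$ lies in Moulin's *proportional veto core* [17] if there is no coalition $S$ and set of arms $A$ such that $|S|/N+|A|/K>1$ and every member of $S$ strictly prefers every arm of $A$ to $k$.

**Corollary 5.** *Under veto voting with $K\mid N$, $g>0$ and $L_t\to\infty$, almost surely every arm outside the proportional veto core is played $O(L_t)$ times.*

*Proof.* See Appendix E. □

### 4.2. The Impact of Network Size

In a large electorate the bound of Theorem 2 becomes two-sided, so the prices can be read off from the numbers of pulls.

**Theorem 6.** *Take any scoring rule and $L_t=c\log t$ with $c>0$. Let $\mu_1,\mu_2,\dots$ be i.i.d. with a density on $[0,1]^K$. Suppose that $\Psi_\infty(b):=\mathbb E\,h(\mu_1+b)$ has a unique minimizer $b^*$ with $\min_kb^*(k)=0$. Then for every $\varepsilon>0$, for almost every sequence $(\mu_i)$ and all large $N$, the electorate formed by the first $N$ players satisfies*
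$$\limsup_{t\to\infty}\ \max_k\Big|\sqrt{L_t/n_t(k)}-b^*(k)\Big|\le\varepsilon\qquad\text{almost surely.}$$

**Corollary 7.** *Let $L_t=c\log t$, and let the rule satisfy $s_r=-s_{K+1-r}$, as Borda and best–worst voting do. Let the $\mu_i$ be i.i.d. with a density on $[0,1]^K$ that is centrally symmetric about a point $\bar\mu$ of its support. Suppose that $\bar\mu$ has a unique largest entry. Then for every $\varepsilon>0$, for almost every $(\mu_i)$ and all large $N$,*
$$\limsup_{T\to\infty}\frac{\mathbf R_T}{L_T}\le(1+\varepsilon)\sum_{k:\Delta_k>0}\frac1{\Delta_k}\qquad\text{almost surely.}$$

*Proof of both statements.* See Appendix E. □

Informed voters can fail in this setting. Let $K=3$ and $\bar\mu=(\frac12+2a,\frac12+a,\frac12)$ with $a$ small. Add independent uniform taste shocks of radius $1/4$ to the first entry and of radius $a/4$ to the other two. The expected best–worst score per player is $O(a)$ for arm 1 and $\frac12-O(a)$ for arm 2. A large informed electorate therefore elects arm 2 forever, while an optimistic one learns arm 1.

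### 4.3. The Impact of Spectral Gap

Suppose that in each round the players average their rewards by $r$ exchanges with a symmetric doubly stochastic matrix $W$, as on the networks of [3]. This gives a new instance with the same global rewards. Theorem 3 applies to it because it does not assume independence across players.

Let $\sigma_2(W)$ be the second largest singular value of $W$. For each arm, the variance of the new means across players is at most $\sigma_2(W)^{2r}/4$. Since $\operatorname{osc}(v)\le\sqrt2\,\|v\|_2$, the new disagreement is at most $\sigma_2(W)^r\sqrt{K/2}$. The spectral gap thus controls how quickly communication removes the loss due to self-interest.

## APPENDIX

### A. Proof of Lemma 1

(i) The subdifferential $\partial h(v)$ is the convex hull of the ballots that are sincere for $v$. The claim is the optimality condition $0\in\partial\Psi(b)$.

(ii) By (1),
$$\Psi(b)\ge P_-(\operatorname{osc}(b)-1),\qquad\Psi(0)\le P_+.\tag{2}$$
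This proves (ii). It also shows that the sublevel sets of $\Psi$ are compact modulo constants, so the minima in Section 3 are attained.

(iii) Let $x$ be a best global arm. Let $b$ attain $\Gamma_k(\alpha)$, normalized so that $\min_lb(l)=0$. For every player,
$$\mu_i(x)-\mu_i(k)\le\operatorname{osc}(\mu_i+b)+b(k)-b(x)\le h(\mu_i+b)/P_-+\Gamma_k(\alpha).$$
Average over $i$ and use $\Psi(b)\le\min\Psi+\alpha\le P_+D+\alpha$.

(iv) Take $z(k)=-d(x,k)$. By the triangle inequality, every entry of $\mu_i-z$ is within $d(i,x)$ of $1$. Hence $\operatorname{osc}(\mu_i-z)\le2d(i,x)$. □

### B. Barriers

Fix $H:=2B+1$ and $\eta\in(0,1/4]$. A *state* consists of estimates $m_i\in[0,1]^K$ and a bonus vector $b\ge0$. It is *$\eta$-accurate* if each arm $l$ satisfies at least one of the following:

- $b(l)\ge H$;
- $|m_i(l)-\mu_i(l)|\le\eta$ for all $i$.

A vector $\beta\le B\mathbb 1$ is an *$\eta$-barrier* if, in every $\eta$-accurate state and for every choice of sincere ballots, each winner $k$ satisfies
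$$b(k)-\beta(k)\ \ge\ \min\Big\{0,\ \min_l\big[b(l)-\beta(l)\big]\Big\}+2\eta.\tag{3}$$

**Lemma 8.** *Let $\beta$ be an $\eta$-barrier.*

*(a) If $L_t\to\infty$, then almost surely $b_t\ge\beta$ for all large $t$.*

*(b) If $L_K\ge H^3\eta^{-2}\log(2NK/p)$, then with probability at least $1-p$ we have $b_t\ge\beta$ for all $t\ge K$.*

*Proof.* Let $u_t$ be the minimum on the right of (3) at time $t$. Suppose that the state at time $t$ is $\eta$-accurate and that $L_t\ge H^3/\eta$. The winner $k=I_{t+1}$ has $b_t(k)\ge x:=\beta(k)+u_t+2\eta$, and $x\le H$. If $x>0$, then
$$b_{t+1}(k)\ge\big(b_t(k)^{-2}+L_t^{-1}\big)^{-1/2}\ge x\,(1+x^2/L_t)^{-1/2}\ge x-\frac{x^3}{2L_t}\ge x-\eta .$$
If $x\le0$, the bound $b_{t+1}(k)\ge x-\eta$ is trivial. The other bonuses do not decrease. Therefore
$$b_{t+1}(I_{t+1})-\beta(I_{t+1})\ge u_t+\eta,\qquad u_{t+1}\ge u_t.\tag{4}$$

(a) If an arm is pulled infinitely often, its estimates converge by the strong law. Otherwise its bonus tends to infinity. Hence (4) holds for all large $t$, and $u_t$ eventually increases to a limit $u_\infty\le0$.

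Once $u_t>u_\infty-\eta$, every pull of an arm $k$ leaves $b(k)-\beta(k)>u_\infty$, and this inequality persists between pulls. Arms pulled finitely often eventually satisfy it too. So $\min_l[b_t(l)-\beta(l)]>u_\infty$ for all large $t$. This is impossible if $u_\infty<0$, and it gives the claim if $u_\infty=0$.

(b) Let $S_n$ be the sum of $n$ i.i.d. variables in $[0,1]$, each centered at its mean. By Hoeffding's lemma, $\exp(\pm4\eta S_n-2n\eta^2)$ are supermartingales. Ville's inequality gives
$$\mathbb P\big(\exists\, n\ge n_0:\ |S_n|>n\eta\big)\le2e^{-2n_0\eta^2}.$$
Apply this to the reward sequence of each player and arm, with $n_0=L_K/H^2$. An arm with bonus below $H$ has been pulled more than $n_0$ times. A union bound therefore shows that all states are $\eta$-accurate with probability at least $1-p$. Finally $b_K=\sqrt{L_K}\,\mathbb 1\ge\beta$, so $u_K=0$, and (4) keeps $u_t=0$. □

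The next lemma is the tool for verifying (3).

**Lemma 9.** *Let $\beta\le B\mathbb 1$, and suppose that (3) fails for an arm $k$ in an $\eta$-accurate state. Then $b(k)<\beta(k)+2\eta\le B+\frac12$. Moreover, let $i$ be a player and let $y^*$ be a ballot such that*
$$y^*(l)>y^*(k)\quad\Longrightarrow\quad(\mu_i+\beta)(l)\ge(\mu_i+\beta)(k)+4\eta .$$
*Then every ballot $y_i$ that is sincere for $m_i+b$ has $y_i(k)\le y^*(k)$.*

*Proof.* The failure of (3) gives the first claim, so the estimates of arm $k$ are within $\eta$ of their means. It also gives $(b-\beta)(l)>(b-\beta)(k)-2\eta$ for every $l$.

Let $y^*(l)>y^*(k)$. If the estimates of $l$ are within $\eta$ of their means, then
$$(m_i+b)(l)-(m_i+b)(k)>4\eta-2\eta-2\eta=0.$$
Otherwise $b(l)\ge H>B+\frac32>(m_i+b)(k)$. In both cases player $i$ ranks $l$ strictly above $k$. If there are $r$ such arms $l$, then $y_i(k)\le s_{r+1}=y^*(k)$. □

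### C. Two Constructions of Barriers

Call player $i$ *crowded at $b$* if two entries of $\mu_i+b$ differ by less than $4\eta$. Let $\varphi(\eta)$ be the largest fraction of crowded players, over all $b\in\mathbb R^K$.

**Lemma 10.** *For any scoring rule and any $q>2\varphi(\eta)$, there is an $\eta$-barrier with $\beta(k)\ge\Gamma_k(qKB)-2\eta$ for all $k$.*

*Proof.* Let $\beta^\circ$ minimize $\Psi(b)+q\sum_kb(k)$ over $b\ge0$. Invariance under constants gives $\min_k\beta^\circ(k)=0$. Comparison with $b=0$ and Lemma 1(ii) give $\beta^\circ\le B\mathbb 1$. Comparison with a clearing vector whose least entry is zero gives $\Psi(\beta^\circ)\le\min\Psi+qKB$. Hence $\beta^\circ(k)\ge\Gamma_k(qKB)$.

By the optimality conditions, there are $\bar y_i\in\partial h(\mu_i+\beta^\circ)$ such that
$$\frac1N\sum_i\bar y_i(k)=-q\qquad\text{whenever }\beta^\circ(k)>0 .$$

Put $\beta=\beta^\circ-2\eta\mathbb 1$, and suppose that a winner $k$ violates (3). Then $0\le b(k)<\beta^\circ(k)$, so the last display applies to $k$. For a player who is not crowded at $\beta^\circ$, the vector $\bar y_i$ is her unique sincere ballot there, and Lemma 9 gives $y_i(k)\le\bar y_i(k)$. For any other player, $y_i(k)\le\bar y_i(k)+2$. The average score of $k$ is thus at most $-q+2\varphi(\eta)<0$, which is impossible for a winner. □

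**Lemma 11.** *In the exact cases, let $g>0$ and $\varepsilon\in(0,1)$, and put $\eta=\varepsilon g/(64NB)$. There is an $\eta$-barrier with $\beta(k)\ge\Gamma_k-\varepsilon$ for all $k$.*

*Proof.* **Step 1: duality.** For any vectors $\nu_1,\dots,\nu_N$, linear programming duality gives
$$\min_b\sum_ih(\nu_i+b)=\max\Big\{\sum_i\langle y_i,\nu_i\rangle:\ y_i\in\operatorname{conv}\mathcal Y,\ \sum_iy_i=0\Big\}.$$
The maximum is attained in $\mathcal Y^N$, by the integrality of network flows. For plurality and veto, it is a transportation problem with integer supplies and demands. For best–worst voting, write $y_i$ as a difference of two probability vectors. Each player then sends one unit of flow to the arms and receives one unit from them, with conservation at each arm. An integral flow gives $y_i=e_j-e_l$, which is blank when $j=l$.

Consequently, if $y^*$ is an optimal balanced profile, then $b$ is a minimizer exactly when each $y_i^*$ maximizes $\langle\cdot,\nu_i+b\rangle$ over $\mathcal Y$.

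**Step 2: a strict clearing vector.** Let $y^*$ be the unique optimal balanced profile for $(\mu_i)$. Put $\delta=g/(4N)$ and $\nu_i=\mu_i-\delta y_i^*$. Every element of $\mathcal Y$ has squared Euclidean norm at most 2, so $\langle y_i^*-y_i,y_i^*\rangle\le4$. Hence $y^*$ is still optimal for $(\nu_i)$.

Let $\beta^\circ$ be a minimizer for $(\nu_i)$ with least entry zero. Distinct entries of a ballot differ by at least one, so Step 1 gives
$$y_i^*(j)>y_i^*(l)\quad\Longrightarrow\quad(\mu_i+\beta^\circ)(j)-(\mu_i+\beta^\circ)(l)\ge\delta.\tag{5}$$
If $y_i^*$ is blank, then $\mu_i+\beta^\circ$ is constant. By Step 1 again, $\beta^\circ$ is clearing for $(\mu_i)$, so $0\le\beta^\circ\le B\mathbb 1$.

**Step 3: tied rounds.** Suppose that a winner $k$ violates (3) for some $\beta\le B\mathbb 1$, and that its total is at most zero. We claim that all estimates are within $\eta$ of their means and that the cast profile $y$ equals $y^*$.

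All totals are zero, so $b$ is clearing for the instance $(m_i)$. Lemma 1(ii) gives $\operatorname{osc}(b)\le B$. Since $b(k)<B+\frac12$, every bonus is below $H$, which proves the first claim.

Both $y$ and $y^*$ are balanced, so sincerity gives $\sum_i\langle y_i-y_i^*,m_i\rangle\ge0$. As $\|y_i-y_i^*\|_1\le4$,
$$V(y)\ge V(y^*)-4N\eta>V(y^*)-g.$$
Hence $y=y^*$.

**Step 4: the case without blank ballots.** Define the concave function
$$\sigma(b):=\min\big\{(\mu_i+b)(j)-(\mu_i+b)(l)\ :\ i\in[N],\ y_i^*(j)>y_i^*(l)\big\}.$$
It is invariant under adding constants, and $\sigma(\beta^\circ)\ge\delta$ by (5). The clearing vectors are exactly those with $\sigma(b)\ge0$. This is a system of lower bounds on differences $b(j)-b(l)$, so its solution set is closed under entrywise minima.

For each $k$, take a clearing vector with least entry zero that attains $\Gamma_k$. The entrywise minimum of these $K$ vectors is $\Gamma:=(\Gamma_k)_k$. Thus $\Gamma$ is clearing and $0\le\Gamma\le B\mathbb 1$.

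Put $\lambda=\varepsilon/(4B)$, so that $\lambda\delta=4\eta$, and let
$$\beta:=(1-\lambda)\Gamma+\lambda\beta^\circ-(2\lambda B+2\eta)\mathbb 1 .$$
Then $\Gamma-\varepsilon\mathbb 1\le\beta\le B\mathbb 1$ and $\sigma(\beta)\ge4\eta$.

Suppose that a winner $k$ violates (3). By Lemma 9, its total is at most $\sum_iy_i^*(k)=0$. By Step 3, the players cast $y^*$ with accurate estimates, so $\sigma(b)\ge-2\eta$. The nonnegative vector $(1-\lambda)b+\lambda\beta^\circ$ therefore has $\sigma\ge0$, and its $k$-th entry is at least $\Gamma_k$. It follows that
$$b(k)\ge\Gamma_k-\lambda B\ge\beta(k)+2\eta,$$
contradicting Lemma 9.

**Step 5: the case with a blank ballot.** This case arises only for best–worst voting. Let $y^*_{i_0}=0$. No second player has a blank ballot. Otherwise the two mean vectors would differ by a constant, and replacing the two blanks by $e_1-e_2$ and $e_2-e_1$ would give another optimal profile.

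Every clearing vector makes $\mu_{i_0}+b$ constant, so $\Gamma=\beta^\circ$. Put $\beta=\Gamma-4\eta\mathbb 1$, and note that $4\eta\le\min\{\delta,\varepsilon\}$.

Suppose that a winner $k$ violates (3). By (5) and Lemma 9, the players other than $i_0$ give $k$ at most zero points in total. If $i_0$ also gave it at most zero, Step 3 would show that she cast a blank ballot, which is impossible. So $k$ is the first choice of $i_0$.

Take an arm $l$ with $\Gamma_l=0$. Then $b(l)\le b(k)+1<H$, so the estimates of both arms are accurate. Since $\mu_{i_0}(l)-\mu_{i_0}(k)=\Gamma_k$,
$$b(k)\ge b(l)+\Gamma_k-2\eta\ge\beta(k)+2\eta,$$
again contradicting Lemma 9. □

### D. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* If $\beta(k)>0$, the inequality $b_t(k)\ge\beta(k)$ is the same as $n_t(k)\le L_t/\beta(k)^2$.

(a) For all small $\eta$ and every $b$, each pair of arms makes at most one player crowded. Hence $\varphi(\eta)\le\binom K2/N$. Apply Lemma 10 with $q=K^2/N$, for which $qKB\le K^4/N$. Then apply Lemma 8(a), and let $\eta\to0$ along a sequence.

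(b) Combine Lemmas 11 and 8(a), and let $\varepsilon\to0$ along a sequence.

(c) Combine Lemmas 11 and 8(b), using $H\le3B$. □

*Proof of Theorem 3.* Here $P_-=\rho=1$ and $B=2$. Part (a) follows from Theorem 2(b) and Lemma 1(iii). The metric statements follow from Lemma 1(iv).

For (b), condition on the offsets and use primes for the resulting instance. Its means are within $\tau$ of the original ones, so $\Delta_k'\ge\Delta_k-2\tau$ and $D'\le D+2\tau$.

We claim that, with probability at least $1-p/2$ over the offsets, the new instance has an $\eta$-barrier with $\eta^{-1}\le(K/(\varepsilon p))^C$ and
$$\beta(k)\ge\Delta'_k-D'-\varepsilon/2\ge\Delta_k-D-\varepsilon\qquad\text{for all }k.\tag{6}$$
Put
$$\eta_1=\frac{\varepsilon^2}{1100K^3},\qquad a=\frac{8\eta_1}{\tau},\qquad N_0=\frac3a\log\frac{2K^2}{\eta_1p}.$$

*Case $N\ge N_0$.* For each pair of arms, the differences $\mu_i'(j)-\mu_i'(l)$ are independent across players and have densities at most $1/\tau$. Cover $[-1,1]$ by at most $1/\eta_1$ consecutive cells of length $8\eta_1$. By the Chernoff bound, a given cell contains more than $2Na$ of these differences with probability at most $e^{-Na/3}$. With probability at least $1-p/2$, this happens for no cell and no pair.

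An open interval of length $8\eta_1$ meets at most two cells. Hence $\varphi(\eta_1)\le\binom K2\cdot4a<2K^2a$. Apply Lemma 10 with $q=4K^2a$. Since
$$qKB+2\eta_1=\frac{512K^3\eta_1}{\varepsilon}+2\eta_1<\frac\varepsilon2,$$
Lemma 1(iii) gives (6).

*Case $N<N_0$.* We bound the margin $g'$ by the isolation argument. Fix a pair $(i,k)$ and all offsets other than $\zeta_i(k)$. For $w\in\{-1,0,1\}$, let $V_w$ be the best value of a balanced profile with $y_i(k)=w$, when such a profile exists. This is an affine function of $\mu_i'(k)$ with slope $w$. So, for $g_0\in(0,1)$, the probability that two of the $V_w$ differ by less than $g_0$ is at most $6g_0/\tau$.

If $g'<g_0$, the two best profiles differ at some entry $(i,k)$, and this event occurs for that entry. Hence
$$\mathbb P(g'<g_0)\le6NKg_0/\tau.$$
Take $g_0=p\tau/(12N_0K)$. With probability at least $1-p/2$ we have $g'\ge g_0$. Lemma 11, applied with $\varepsilon/2$, then gives a barrier with $\eta\ge\varepsilon g_0/(256N_0)$, and Lemma 1(iii) gives (6).

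In both cases $\eta^{-1}$ is polynomial in $K/(\varepsilon p)$, which proves the claim.

Now apply Lemma 8(b) with failure probability $p/2$. With overall probability at least $1-p$, we have $\Delta_k\le D+\varepsilon+b_T(k)$ for all $k$ and all $T\ge K$. By the Cauchy–Schwarz inequality,
$$\mathbf R_T\le(D+\varepsilon)T+\sum_k\sqrt{L_T\,n_T(k)}\le(D+\varepsilon)T+\sqrt{KL_TT}.\qquad\square$$

### E. Proofs for Section 4

*Proof of Proposition 4.* We use the two-point instance of [9]. Split the players into halves $S_1$ and $S_2$, and consider the profile in which $S_j$ votes for arm $j$. By symmetry of the construction, we may assume that arm 2 wins. By monotonicity, arm 2 wins whenever all of $S_2$ votes for it.

On the line, place arm 1 and $S_1$ at $0$, arm 2 at $1$, and $S_2$ at $\frac12+\xi$. Let rewards be deterministic. Then
$$\mathrm{cost}(1)=\frac{1+2\xi}4,\qquad\mathrm{cost}(2)=\frac{3-2\xi}4,\qquad D=\frac12+\xi,\qquad\Delta_2=\frac12-\xi.$$
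A member of $S_2$ votes for arm 1 only if $b_t(1)\ge2\xi$. So arm 1 can be elected only while $n_t(1)\le L_t/(4\xi^2)$. □

*Proof of Corollary 5.* By Theorem 2(b), it suffices to show that $\Gamma_k=0$ places $k$ in the core. Take a clearing vector $b$ whose least entry is $b(k)$. By Lemma 1(i), the players can spread their sincere vetoes so that each arm receives mass $N/K$.

If player $i$ vetoes $l$, then $\mu_i(l)+b(l)\le\mu_i(k)+b(k)$, and hence $\mu_i(l)\le\mu_i(k)$. A coalition $S$ that strictly prefers all of $A$ to $k$ therefore vetoes only arms outside $A$. This gives $|S|\le(K-|A|)N/K$. This counting step is the matching description of the core; see [18]. □

*Proof of Theorem 6.* Almost surely, $\Psi\to\Psi_\infty$ uniformly on compact sets as $N\to\infty$, by the strong law and a common Lipschitz constant. By (2) and the uniqueness of $b^*$, we get $\Gamma_k(K^4/N)\to b^*(k)$. The bounds (2) also hold for $\Psi_\infty$, so $b^*\le B\mathbb 1$.

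Fix a small $\theta\in(0,\varepsilon)$. The distinctness hypothesis of Theorem 2(a) holds almost surely. So, for large $N$, almost surely $b_t\ge\beta:=b^*-\theta\mathbb 1$ for all large $t$. As in Lemma 8(a), the states are also eventually $\theta$-accurate. This gives the lower bound on $b_t$.

For the upper bound, call a time $t$ *settled* if the winner $k=I_{t+1}$ has $b_t(k)<\theta$. At any other time the winner has $n_t(k)\le L_t/\theta^2$, so only $O(\log T)$ of the first $T$ times are not settled.

At a large settled time, the winner violates (3) with $\eta=\theta$. By Lemma 9, each player who is not crowded at $b^*$ gives it at most the points she would give it at $b^*$. Because $\mu_1$ has a density, $\Psi_\infty$ is differentiable, and the average sincere ballot at $b^*$ tends to $\nabla\Psi_\infty(b^*)=0$. Hence, for large $N$, the average score of the winner is at most
$$q:=\theta+2\,\mathbb P(\text{player 1 is crowded at }b^*),$$
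and $q\to0$ as $\theta\to0$.

Let $\bar y$ be the average ballot cast. Its entries sum to zero and are at most $q$, so $\langle\bar y,v\rangle\le Kq\operatorname{osc}(v)$ for every $v$. Moreover, $\bar y$ is a subgradient at $b_t$ of $\hat\Psi(b):=\frac1N\sum_ih(m_{i,t}+b)$. Comparing with $b=0$ and using (2),
$$P_-(\operatorname{osc}(b_t)-1)\le P_++Kq\operatorname{osc}(b_t).$$
For small $\theta$ this gives $\operatorname{osc}(b_t)\le B+1$. All bonuses are then below $H$, so all estimates are within $\theta$ of their means and $|\hat\Psi-\Psi|\le2\theta P_+$. Comparing with $b^*$ now gives
$$\Psi(b_t)\le\Psi(b^*)+4\theta P_++Kq(2B+1).$$
Also $0\le\min_lb_t(l)<\theta$. By uniform convergence and the uniqueness of $b^*$, choosing $\theta$ small and then $N$ large forces $b_t\le b^*+\frac\varepsilon2\mathbb 1$ at all large settled times.

Finally, every large $t$ has a settled time $t'\in[t/2,t]$. Since $b_t\le\sqrt{L_t/L_{t'}}\;b_{t'}$ and $L_t/L_{t'}\to1$, the upper bound holds for all large $t$. □

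*Proof of Corollary 7.* For a symmetric rule, $h$ is a seminorm that vanishes only on constant vectors. Write $Z=\mu_1-\bar\mu$ and $x=\bar\mu+b$. Since $Z$ and $-Z$ have the same law,
$$\Psi_\infty(b)=\tfrac12\,\mathbb E\big[h(Z+x)+h(Z-x)\big]\ge\mathbb E\max\{h(Z),h(x)\}.$$
If $x$ is not constant, then $h(Z)<h(x)$ with positive probability, because $0$ is in the support of $Z$. In that case $\Psi_\infty(b)>\mathbb E\,h(Z)=\Psi_\infty(-\bar\mu)$.

The unique normalized minimizer is therefore $b^*(k)=\max_l\bar\mu(l)-\bar\mu(k)$. By the strong law, $\Delta_k\to b^*(k)$ as $N\to\infty$, and for large $N$ the best global arm is the maximizer of $\bar\mu$. Apply Theorem 6 with a sufficiently small tolerance, and sum $\Delta_k\,n_T(k)$ over the other arms. □
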